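# The critical dimension for partially linear single-index models with log-concave covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many covariates a partially linear single-index model can contain, without sparsity, before root-$n$ inference breaks down. The covariates have an unknown log-concave law with a well-conditioned covariance matrix. The link is unknown, is not flat and has Hölder smoothness $s>1$, and the errors are independent and subexponential. The critical dimension is $n^{(s+1)/(s+2)}$. If the number of covariates grows as a smaller power of $n$, a jackknifed local least-squares estimator has the influence function of the fixed-dimensional profile least-squares estimator, and Wald tests are asymptotically chi-squared. If the index dimension $p$ grows as a larger power, below the first, no estimator is uniformly root-$n$ consistent. With $O(p)$ linear covariates, the minimax rate for one coefficient is then $(p/n)^{(s+2)/2}$, up to a factor $n^{o(1)}$. The two additional derivatives come from log-concavity alone.

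## 1. Introduction

Index models allow a regression to be nonlinear in many covariates at once. The partially linear single-index model (PLSIM) of Carroll et al. (1997) is
$$Y=\eta(Z^{T}\alpha)+X^{T}\beta+\varepsilon,\tag{1.1}$$
where $Z\in\mathbb R^p$, $X\in\mathbb R^q$ and the link $\eta$ is unknown. Xia and Härdle (2006) estimated its coefficients by minimum average variance estimation, and Wang et al. (2010) by estimating equations. Liang, Liu, Li and Tsai (2010) established the efficiency of profile least squares and derived chi-squared tests. These papers keep $p$ and $q$ fixed. Since the model is meant for many covariates, one would like to know how large the dimension can be while their conclusions survive.

Without sparsity, the error in $\alpha$ is of order $(p/n)^{1/2}$. A linearization leaves a remainder of order $p/n$, and so requires $p=o(n^{1/2})$; see Andresen (2014) on critical dimensions of profile estimators. The same term appears when the bound of Gu et al. (2026) for general partially linear models is applied to an index class. Lin et al. (2024) reached $p=o(n^{2/3})$ by jackknifing parametric Z-estimators. Koltchinskii and Zhilova (2021) found the threshold $n^{1-1/s}$ for general $s$-smooth functionals of a Gaussian mean. For an unknown link, Bellec (2022) treated convex M-estimators under Gaussian designs, and Eftekhari, Banerjee and Ritov (2021) treated sparse indices under elliptical designs. We know of no published sharp threshold for (1.1) with an unknown design.

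We find the threshold for the class of all well-conditioned log-concave designs. This class includes normal laws, products of exponential or logistic laws, and uniform laws on convex bodies. If $p$ is a power of $n$ below the first and $q=O(p)$, the minimax rate for a coefficient is
$$n^{-1/2}+(p/n)^{(s+2)/2},$$
up to a factor $n^{o(1)}$. Below the critical exponent $(s+1)/(s+2)$, the fixed-dimensional normal limit holds with no inflation of the variance. For links with three bounded derivatives, the critical dimension is $n^{4/5}$. We assume no smoothness of the design density, no symmetry, and no model for $E(X\mid Z)$.

The proof has three ingredients. First, under any log-concave law the regression of a covariate on the index has a derivative of locally bounded variation. This gives two derivatives in an integrated sense. Second, a repeated jackknife removes the effect of the error in the index, as long as the bandwidth is slightly larger than that error. Third, nothing can be resolved on a slightly finer scale. An oscillation of the link, aligned with an oscillation of the design, then imitates a change in a coefficient.

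Section 2 gives the estimator and the lower bound. Section 3 treats hypothesis tests, Section 4 gives examples and Section 5 discusses limitations. The proofs are in the Appendix.

## 2. Jackknifed local least-squares procedure

We observe $n$ independent copies of $(Y,Z,X)$ from (1.1), with $p\ge2$ and $q\ge0$. Write $d=p+q$, $V=(Z^T,X^T)^T$, $\zeta=(\alpha^T,\beta^T)^T$, $e=(\alpha^T,0^T)^T$ and $\Lambda=Z^T\alpha$. Define
$$m_v(u)=E(v^TV\mid\Lambda=u),\qquad G(u)=\operatorname{diag}\{\eta'(u)I_p,\,I_q\},$$
$$S=G(\Lambda)\{V-E(V\mid\Lambda)\},\qquad \mathbf D=E(SS^T).$$
The matrix $\mathbf D$ is that of Liang et al. (2010). It is singular, because $e^TS=0$, so we use its Moore–Penrose inverse $\mathbf D^+$.

### 2.1. Regularity of log-concave designs

For $r>1$ and $j=\lceil r\rceil-1$, let
$$[g]_r=\sup_{x\ne y}|g^{(j)}(x)-g^{(j)}(y)|/|x-y|^{r-j}.$$
Fix $s>1$, $t\ge2$ and $L\ge10$. Let $\mathcal P_{s,t}$ be the set of laws that satisfy the following conditions.

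(i) $|\eta(0)|\le L$, $\|\eta^{(j)}\|_\infty\le L$ for $1\le j<s$, $[\eta]_s\le L$ and $E\eta'(\Lambda)^2\ge1/L$.

(ii) $V$ has a log-concave density, $\|EV\|\le L$, and the eigenvalues of $\operatorname{cov}(V)$ lie in $[1/L,L]$.

(iii) $\varepsilon$ is independent of $V$, with mean zero, variance $\sigma^2\ge1/L$ and $E\exp(|\varepsilon|/L)\le2$.

(iv) $\|\alpha\|=1$, $\alpha_1\ge1/L$ and $\|\beta\|\le L$.

(v) If $t>2$, then $[m_v]_t\le L$ on the interior of the support of $\Lambda$, for every unit vector $v$.

**The main case is $t=2$, in which (v) is empty.** Larger values of $t$ show what further smoothness of the design is worth. The next result explains why the scale starts at two. Let $I_\nu$ be the interval between the $\nu$ and $1-\nu$ quantiles of $\Lambda$.

**Proposition 1.** *Under (ii), there is a constant $C=C(L)$ with the following property. For $0<\nu<1/4$ and every unit vector $v$, the density of $\Lambda$ is at least $\nu^{3/2}/C$ on $I_\nu$, the function $m_v$ is Lipschitz there, and*
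$$\sup_{I_\nu}|m_v|+\sup_{I_\nu}|m_v'|+\operatorname{TV}(m_v';I_\nu)\le C\nu^{-5}.$$
*Here $m_v'$ is the right derivative and $\operatorname{TV}$ denotes total variation.*

### 2.2. The estimator

Suppose that $d\le n^\gamma$, where $2/3\le\gamma<1$. Choose integers $k\ge\max(s,t)-1$ and $N\ge2$, and put
$$\tau=n^{-(1-\gamma)/2},\qquad\kappa=n^{-1/N},\qquad h=\tau/\kappa^2,\qquad\nu=1/\log n .$$
We take $N$ so large that
$$h^{\min(s-1,\,1/2)}\le\kappa.\tag{2.1}$$

Let $K\ge0$ be infinitely differentiable and supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}K(\cdot-j)=1$. For $a\in\mathbb R^p$ and $u\in\mathbb R$, put $w=(a^TZ-u)/h$ and $\mathbf w=(1,w,\ldots,w^k)^T$. For random vectors $A$ and $B$, define
$$\langle A,B\rangle=h^{-1}E\{K(w)AB^T\},$$
$$[A,B]_{a,u}=\langle A,B\rangle-\langle A,\mathbf w\rangle\langle\mathbf w,\mathbf w\rangle^{-1}\langle\mathbf w,B\rangle .$$
Thus $[A,B]$ is the weighted covariance of the residuals from local polynomial fits. A superscript $*$ means that expectations are replaced by averages over a specified block of observations. Generalized inverses are used when necessary.

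Set aside $\lfloor n/\log n\rfloor$ observations and divide them as evenly as possible into $2+N+N^2+\cdots+N^N$ small blocks. The other observations form the main block.

*Stage 1.* On the first small block, minimize $\sum\{Y_i-g(a^TZ_i)-b^TX_i\}^2$. The pair $(a,b)$ ranges over a minimal $\tau$-net of the set in (iv). The function $g$ ranges over a minimal $\tau$-net of the $L$-Lipschitz functions with $|g(0)|\le L$, for the supremum norm on $[-\log^2n,\log^2n]$. Both nets are subsets of the sets they cover. Denote the fitted coefficients by $\tilde\zeta=(\tilde\alpha^T,\tilde\beta^T)^T$, and put $\tilde e=(\tilde\alpha^T,0^T)^T$.

*Stage 2.* Use the second small block. Let $\mathcal U$ consist of the points of $h\mathbb Z$ between the empirical $3\nu$ and $1-3\nu$ quantiles of $\tilde\alpha^TZ$. For $u\in\mathcal U$ and $a=\tilde\alpha$, let $h\hat\eta'(u)$ be the second coordinate of $(\langle\mathbf w,\mathbf w\rangle^*)^{-1}\langle\mathbf w,Y-\tilde\beta^TX\rangle^*$. Define $\hat G(u)$ by putting $\hat\eta'(u)$ in place of $\eta'(u)$, and set
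$$\hat H=h\sum_{u\in\mathcal U}\hat G(u)[V,V]^*_{\tilde\alpha,u}\hat G(u),\qquad M=(\hat H+\tilde e\tilde e^T)^{-1}.$$

*Stage 3.* For $\theta=(a^T,b^T)^T$, each further block gives a score
$$\Psi^*(\theta)=h\sum_{u\in\mathcal U}\hat G(u)[V,\,Y-b^TX]^*_{a,u}+\tfrac12(1-\|a\|^2)\tilde e .$$
Every estimator of level $0$ equals $\tilde\zeta$. An estimator of level $l+1$ uses a new block and $N$ estimators $\theta_1,\ldots,\theta_N$ of level $l$, which share no Stage 3 blocks. It is
$$\theta^+=\sum_{\emptyset\ne J\subset\{1,\ldots,N\}}c_J\{\bar\theta_J+M\Psi^*(\bar\theta_J)\},\qquad c_J=\frac{(-1)^{N-|J|}|J|^N}{N!},\tag{2.2}$$
where $\bar\theta_J=|J|^{-1}\sum_{i\in J}\theta_i$. Our estimator $\hat\zeta$ has level $N+1$, and its last step uses the main block.

**Theorem 1.** *Let $d\le n^\gamma$ with $2/3\le\gamma<1$, and let $\epsilon>0$. If the constant $N$ is sufficiently large, the following statements hold uniformly over $\mathcal P_{s,t}$ and over deterministic unit vectors $v$.*

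*(a) We have*
$$v^T(\hat\zeta-\zeta)=\frac1n\sum_{i=1}^n\varepsilon_i\,v^T\mathbf D^+S_i+o_P\big(n^{-1/2}+n^{-(1-\gamma)(s+t)/2+\epsilon}\big).$$
*The eigenvalues of $\mathbf D$ on the orthogonal complement of $e$ are bounded away from $0$ and $\infty$.*

*(b) If $\gamma<1-1/(s+t)$, the remainder is $o_P(n^{-1/2})$. If also $|v^Te|$ is bounded away from one, then*
$$\sqrt n\,v^T(\hat\zeta-\zeta)\big/(\sigma^2v^T\mathbf D^+v)^{1/2}\to N(0,1)$$
*in distribution.*

The covariance $\sigma^2\mathbf D^+$ is that of the fixed-dimensional theory, where it is the semiparametric bound for normal errors [Carroll et al. (1997)]. The restriction $\gamma\ge2/3$ costs nothing, because $1-1/(s+t)>2/3$.

**Remark 1.** The score is of the type used by Xia and Härdle (2006). Its bias is a product of two approximation errors, as in Donald and Newey (1994). The weights in (2.2) are those of the generalized jackknife [Schucany, Gray and Owen (1971)] and of the polar form of a polynomial [Ramshaw (1989)]. Koltchinskii and Li (2023) also reduce bias by evaluating Taylor terms at independent estimators.

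### 2.3. The critical dimension

Let $\psi$ denote either $\alpha_p$ or, when $q\ge1$, $\beta_1$.

**Theorem 2.** *Let $p\to\infty$ and $p\le n^\gamma$ for some $\gamma<1$. For a sufficiently small $c>0$, put*
$$r_n=c\,(p/n)^{(s+t)/2}(\log n)^{-(s+t+1)}.$$

*(a) With the infimum taken over all estimators,*
$$\liminf_{n\to\infty}\ \inf_{\hat\psi}\ \sup_{P\in\mathcal P_{s,t}}P(|\hat\psi-\psi|\ge r_n)\ge1/2 .$$
*This remains true if the errors are known to be $N(0,2)$ and the link is known to be increasing.*

*(b) Drop (v), and replace log-concavity by the requirement that the ratio of the density of $V$ to the standard normal density lie in $[1-1/\log n,\,1+1/\log n]$. Then (a) holds with $t=1$ in the definition of $r_n$.*

The linear Gaussian submodel gives the usual lower bound $n^{-1/2}$. Hence, for $p\asymp n^\gamma$ and $q=O(p)$, the two theorems give the minimax rate
$$n^{-\min\{1,\,(1-\gamma)(s+t)\}/2+o(1)}.$$
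The critical exponent is $1-1/(s+t)$. It equals $(s+1)/(s+2)$ for the full log-concave class. Part (b) shows that tail bounds and bounds on the density cannot replace log-concavity.

## 3. Hypothesis tests

Consider $H_0:\mathbf A\zeta=\delta$, where $\mathbf A$ has a fixed number $m$ of orthonormal rows. Assume that $\|\mathbf Ae\|$ is bounded away from one, so that the hypothesis does not duplicate the constraint $\|\alpha\|=1$. Let $\hat\sigma^2$ be the mean squared residual of the Stage 1 fit on the second block, and put
$$T_n=n\hat\sigma^{-2}(\mathbf A\hat\zeta-\delta)^T\{\mathbf A(M-\tilde e\tilde e^T)\mathbf A^T\}^{-1}(\mathbf A\hat\zeta-\delta).$$

**Theorem 3.** *(a) Let $d\le n^\gamma$ with $2/3\le\gamma<1-1/(s+t)$, and let $N$ be sufficiently large. Consider laws in $\mathcal P_{s,t}$ such that*
$$n\sigma^{-2}(\mathbf A\zeta-\delta)^T(\mathbf A\mathbf D^+\mathbf A^T)^{-1}(\mathbf A\zeta-\delta)\to\phi<\infty.$$
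*Then $T_n$ converges in distribution to $\chi^2_m$ with noncentrality $\phi$. In particular, the limit under $H_0$ is central $\chi^2_m$.*

*(b) Under the assumptions of Theorem 2, let $q\ge1$. Consider any tests of $\beta_1=0$ that have a given asymptotic level uniformly over $\mathcal P_{s,t}$. Their asymptotic power is at most that level along some sequence in $\mathcal P_{s,t}$ with $\beta_1\ge r_n$.*

Above the critical exponent, $\sqrt n\,r_n$ diverges polynomially. Thus no test retains uniform power at the root-$n$ scale there.

## 4. Examples

**Example 4.1.** Let the covariates be independent and uniform on $[-1/2,1/2]$, and let $s=3$. Up to centering, this design appears in the simulations of Liang et al. (2010). Theorems 1(b) and 3(a) apply whenever $d\le n^\gamma$ with $\gamma<4/5$.

**Example 4.2.** Let $(\Lambda,X)$ be uniform on the triangle $\{(u,x):0\le x\le1-|u|\}$. Then $E(X\mid\Lambda=u)=(1-|u|)/2$, which is not differentiable. Log-concavity therefore guarantees only one derivative on the Hölder scale. The second derivative in Proposition 1 exists only as a measure, and this is enough for Theorem 1.

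**Example 4.3.** If $V$ is log-concave and elliptically symmetric, every $m_v$ is affine and (v) holds for every $t$. For any $s>1$ and any $\gamma<1$, the classical limit is then attained with $d\le n^\gamma$.

## 5. Discussion

Our results determine the exponent of the critical dimension and that of the minimax rate. They leave a subpolynomial gap in the rate, and they do not decide what happens exactly at the critical exponent.

The estimator is designed to show what is attainable, and we have not studied it numerically. Its number of blocks is constant but large, and Stage 1 is an exhaustive search. For Theorem 1, that stage can be replaced by any estimator with $\|\tilde\alpha\|=1$ that satisfies (A.4) below. It would be useful to know whether the repeated splitting can be avoided, and whether the goodness-of-fit test for the link has a similar threshold.

## Appendix: Proofs of theorems

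Constants $c,C>0$ depend only on the fixed parameters. Norms of matrices and multilinear maps are operator norms. We use two facts about log-concavity. Marginals of a log-concave function are log-concave [Prékopa (1973)]. In each fixed dimension, all log-concave densities with mean zero and identity covariance are bounded by $C\exp(-c\|x\|)$ [see Kim and Samworth (2016)].

By (ii), the coordinates of $V$ along any one, two or three orthonormal vectors therefore have a density
$$f(x)\le C\exp(-c\|x\|).\tag{A.1}$$
Write these coordinates as $(T,T')$, with $T$ scalar. Then $P\{|T-g(T')|\le x\}\le Cx$ for every measurable $g$. Taking $x=P(\mathcal E)/(2C)$ gives, for every event $\mathcal E$,
$$E[1_{\mathcal E}\{T-g(T')\}^2]\ge cP(\mathcal E)^3.\tag{A.2}$$

### A.1. Proof of Proposition 1

Since $m_v$ is linear in $v$ and $m_e(u)=u$, we may assume that $v\perp e$. Let $f(u,x)$ be the density of $(\Lambda,v^TV)$.

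The function $\ell(x)=\log\{1+\exp(x)\}$ is positive. It is log-concave, because it is the integral up to $x$ of the log-concave logistic function. Moreover, $\ell(x)-\ell(-x)=x$. Hence
$$m_v=\frac{f_+}{f_0}-\frac{f_-}{f_0},\qquad f_0(u)=\int f(u,x)\,dx,\quad f_\pm(u)=\int\ell(\pm x)f(u,x)\,dx .$$
The functions $f_0,f_+,f_-$ are log-concave, and they are bounded by (A.1).

Choose $R=C\nu^{-1/2}$ so that $(\Lambda,v^TV)\in[-R,R]^2$ with probability at least $1-\nu/4$. On each side of $I_{\nu/2}$, this square has mass at least $\nu/4$. So each side contains a point where $f_0\ge\nu/(8R)$. Each side also contains, for either sign, a point where $f_\pm\ge\ell(-R)\nu/(8R)$.

By log-concavity, these lower bounds hold throughout $I_{\nu/2}$. This proves the bound on the density. Since $\ell(-R)\ge\exp(-R)/2$, it also shows that the logarithms of all three functions are at most $CR$ in absolute value on $I_{\nu/2}$.

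As $f_0\le C$, the interval $I_\nu$ is at distance at least $c\nu$ from the complement of $I_{\nu/2}$. By concavity, the three logarithms have slopes at most $C\nu^{-3/2}$ in absolute value on $I_\nu$. These slopes are monotone, so their total variations satisfy a bound of the same order.

Put $g=\log(f_\pm/f_0)$. On $I_\nu$, the quantities $\exp g$, $|g'|$ and $\operatorname{TV}(g')$ are all at most $C\nu^{-3/2}$. Also $I_\nu\subset[-R,R]$. Thus $|(\exp g)'|\le C\nu^{-3}$ and
$$\operatorname{TV}(g'\exp g)\le\operatorname{TV}(g')\sup\exp g+2R\sup|g'|\sup|(\exp g)'|\le C\nu^{-5}.\qquad\square$$

### A.2. Proof of Theorem 1

An event holds *with overwhelming probability* if its complement has probability $O(n^{-D})$ for every $D$. Following Erdős, Knowles and Yau (2013), we write $\xi\prec x$, or $\xi=O_\prec(x)$, if $\|\xi\|\le n^{\epsilon'}x$ with overwhelming probability for every $\epsilon'>0$. For deterministic $\xi$, this means $\|\xi\|\le n^{o(1)}x$. These probability bounds are uniform in the law and in all deterministic parameters. They survive unions over polynomially many events.

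We write $P_n$ for the average over the block in use. Every block has size at least $cn/\log n$. Note that $h\ge\tau\ge n^{-1/6}$, and that (2.1) gives $h\le\kappa^2$ and $h^2\le\tau$.

Steps I–IV treat the first two stages, Steps V and VI analyze the score, and Step VII treats the jackknife.

*Step I: Identifiability.* By (i) and (A.1), the event $\{|\eta'(\Lambda)|\ge c,\ |\Lambda|\le C\}$ has probability at least $c$. The function $\eta'$ has a fixed modulus of continuity. Dividing $[-C,C]$ into short intervals, we obtain a compact interval $E_0$ with $P(\Lambda\in E_0)\ge c$, on which $\eta$ is monotone and $|\eta'|\ge c$.

Let $(a,b)$ satisfy (iv), and put $\Delta=g(a^TZ)+b^TX-\eta(\Lambda)-\beta^TX$. We claim that
$$\|\Delta\|_{L^2}\ge c(\|a-\alpha\|+\|b-\beta\|).\tag{A.3}$$
Apply (A.2) with $T$ proportional to $(b-\beta)^TX$ and with $T'$ spanning $a^TZ$ and $\Lambda$. This gives $\|\Delta\|_{L^2}\ge c\|b-\beta\|$. Consequently $\|g(a^TZ)-\eta(\Lambda)\|_{L^2}\le C\|\Delta\|_{L^2}$.

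Let $g_1$ be obtained by truncating $g$ to $\eta(E_0)$ and applying the inverse of $\eta|_{E_0}$. On $\{\Lambda\in E_0\}$,
$$|\eta(\Lambda)-g(a^TZ)|\ge c|\Lambda-g_1(a^TZ)|.$$
The component of $\alpha$ orthogonal to $a$ has length $\|a-\alpha\|\|a+\alpha\|/2\ge\|a-\alpha\|/L$. Applying (A.2) along this component proves (A.3).

Next let $v=(v_Z^T,v_X^T)^T\perp e$. The variable $v^TS-v_X^TX$ is a function of $(\Lambda,v_Z^TZ)$. Thus (A.2) gives $\|v^TS\|_{L^2}\ge c\|v_X\|$, and so
$$\|\eta'(\Lambda)\{v_Z^TZ-E(v_Z^TZ\mid\Lambda)\}\|_{L^2}\le C\|v^TS\|_{L^2}.$$
The left side is at least $c\|v_Z\|$, by (A.2) on $\{\Lambda\in E_0\}$. Also $\|\mathbf D\|\le C$. This proves the assertion about the eigenvalues.

*Step II: The initial estimator.* The logarithm of the number of Stage 1 candidates is at most $Cd\log n+C\tau^{-1}\log^2n\prec n\tau^2$. One candidate has $\|\Delta\|_{L^r}\le C_r\tau$ for every $r$. Its excess empirical loss satisfies
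$$P_n(\Delta^2-2\varepsilon\Delta)\prec\tau^2+\tau n^{-1/2}\prec\tau^2.$$

Put $\varepsilon'=\varepsilon1(|\varepsilon|\le\log^2n)$. With overwhelming probability, $\varepsilon'_i=\varepsilon_i$ for all $i$. Consider a candidate with $\|\Delta\|_{L^2}\ge\tau$, and put $\xi=\Delta^2-2\varepsilon'\Delta$. Both $\Delta$ and $\varepsilon$ have uniformly exponential tails. Hence
$$\xi\ge-\log^4n,\qquad E\xi=\{1+o(1)\}\|\Delta\|_{L^2}^2,\qquad E\xi^2\le C\|\Delta\|_{L^2}^2\log^4n .$$
The one-sided Bernstein inequality gives
$$P(P_n\xi\le\|\Delta\|_{L^2}^2/2)\le\exp(-cn\|\Delta\|_{L^2}^2/\log^5n).$$
A union bound shows that the minimizer has $\|\Delta\|_{L^2}\prec\tau$. By (A.3),
$$\tilde\zeta-\zeta\prec\tau.\tag{A.4}$$

*Step III: Population brackets.* Let $\mathcal B=\{\theta:\|\theta-\zeta\|\le\kappa h\}$ and $\mathcal U_0=h\mathbb Z\cap I_{2\nu}$. Since $\kappa h=\tau/\kappa$, any estimator with error $O_\prec(\tau)$ lies in $\mathcal B$ with overwhelming probability. We have $h|\mathcal U_0|\prec1$. For large $n$, the windows $[u-h,u+h]$ with $u\in\mathcal U_0$ lie in $I_\nu$. In this step, $\theta\in\mathcal B$ and $u\in\mathcal U_0$.

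Let $\varphi$ be bounded and supported in $[-1,1]$, and let $W$ have bounded moments of every order. Since $P(|w|\le1)\le Ch$, the inequalities of Hölder and Rosenthal give
$$h^{-1}E|\varphi(w)W|\prec1,\qquad(P_n-P)\{h^{-1}\varphi(w)W\}\prec(nh)^{-1/2}.\tag{A.5}$$

Put $R=Y-b^TX-\eta(u)$. The square bracket annihilates polynomials in $w$ of degree at most $k$, so $[V,Y-b^TX]=[V,R]$. On $\{|w|\le1\}$,
$$|R-\varepsilon|\le Lh+L|(a-\alpha)^TZ|+|(b-\beta)^TX|.$$
This is $h$ times a variable with bounded moments. The error $\varepsilon$ contributes nothing to $\langle V,R\rangle$ or $\langle\mathbf w,R\rangle$.

Let $\partial^j$ denote the $j$th derivative in $\theta$. Differentiation of $w$ in a unit direction $v$ gives $v_Z^TZ/h$, and differentiation of $R$ gives $-v_X^TX$. Thus (A.5) yields, for each fixed $j\ge0$,
$$\partial^j\langle\mathbf w,\mathbf w\rangle,\ \partial^j\langle V,\mathbf w\rangle,\ \partial^j\langle V,V\rangle\prec h^{-j},\qquad\partial^j\langle\mathbf w,R\rangle,\ \partial^j\langle V,R\rangle\prec h^{1-j}.\tag{A.6}$$
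At $a=\alpha$, the smallest eigenvalue of $\langle\mathbf w,\mathbf w\rangle$ is at least $c\nu^{3/2}$, by Proposition 1. The matrix changes by $O_\prec(\kappa)$ over $\mathcal B$. The product rule now gives
$$\langle\mathbf w,\mathbf w\rangle^{-1}\prec1,\qquad\partial^j[V,V]\prec h^{-j},\qquad\partial^j[V,R]\prec h^{1-j}.\tag{A.7}$$

Let $\rho_u=\eta(\Lambda)-\eta(u)-\eta'(u)(\Lambda-u)$. By (2.1), $|\rho_u|\le C\kappa h$ when $|\Lambda-u|\le2h$. We shall use the identity
$$R=\eta'(u)hw+\rho_u-V^TG(u)(\theta-\zeta)+\varepsilon.\tag{A.8}$$

Write $A^\perp=A-\langle A,\mathbf w\rangle\langle\mathbf w,\mathbf w\rangle^{-1}\mathbf w$ for a population residual. At $a=\alpha$,
$$(v^TV)^\perp=v^TV-m_v(\Lambda)+\{m_v(\Lambda)-m_v(u)\}^\perp .$$
By Proposition 1 and (A.7), the last term is at most $n^{o(1)}h$ in absolute value on $\{|w|\le1\}$. On the same event, $|\eta'(\Lambda)-\eta'(u)|\le L\kappa$. Therefore, at $a=\alpha$ and on $\{|w|\le1\}$,
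$$|\{v^TG(u)V\}^\perp-v^TS|\le n^{o(1)}\kappa\,(1+|v_Z^TZ|+|v_X^TX|).\tag{A.9}$$
This remains true if $\eta'(u)$ in $G(u)$ is changed by at most $n^{o(1)}\kappa$.

*Step IV: The second block.* By (A.4) and independence, $(\tilde\alpha-\alpha)^TZ_i\prec\tau$ and $(\tilde\beta-\beta)^TX_i\prec\tau$ throughout this block. The density of $\Lambda$ is bounded, and its empirical distribution function has uniform error $O_\prec(n^{-1/2})$. Hence, with overwhelming probability, $\mathcal U\subset\mathcal U_0$, and
$$\chi(x)=\sum_{u\in\mathcal U}K\{(x-u)/h\}\in[0,1]$$
equals one on $I_{4\nu}$.

At $a=\tilde\alpha$, (A.5) and (A.7) give $(\langle\mathbf w,\mathbf w\rangle^*)^{-1}\prec1$ for all $u\in\mathcal U_0$. It follows from (A.8) that
$$\max_{u\in\mathcal U}|\hat\eta'(u)-\eta'(u)|\prec h^{-1}\{\kappa h+\tau+(nh)^{-1/2}\}\prec\kappa.\tag{A.10}$$

Applying (A.5) to each coordinate gives $\langle V,\mathbf w\rangle^*-\langle V,\mathbf w\rangle\prec\{d/(nh)\}^{1/2}\le\kappa$. The same bound holds for $\langle V,V\rangle^*-\langle V,V\rangle$. To see this, truncate at $\|V\|^2\le d\log^4n$, which has a negligible effect by (A.1). The summands $h^{-1}K(w)VV^T$ then have norm $O_\prec(d/h)$. So does their second moment matrix, by (A.6). The matrix Bernstein inequality [Tropp (2012)] gives the claim.

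Together with (A.7) and (A.10), these bounds show that
$$\hat H-H\prec\kappa,\qquad\text{where}\quad H=h\sum_{u\in\mathcal U}G(u)[V,V]_{\alpha,u}G(u).\tag{A.11}$$

By a diagonal argument, there is an event of probability $1-o(1)$ on which $\mathcal U$ has the stated properties and (A.4), (A.10) and (A.11) hold with one deterministic factor $n^{o(1)}$. **From now on we fix the first two blocks in this event.**

By (A.9), $v^THv=E\{\chi(\Lambda)(v^TS)^2\}+O_\prec(\kappa)$. The Cauchy–Schwarz inequality then gives $\|H-\mathbf D\|\le C\nu^{1/2}+o(1)$. By Step I,
$$\|M-(\mathbf D+ee^T)^{-1}\|\to0,\qquad\|M\|\le C.\tag{A.12}$$

*Step V: The population iteration.* Let $\Psi$ be the population version of $\Psi^*$, and put $F(\theta)=\theta+M\Psi(\theta)$. We claim that
$$F(\zeta)-\zeta\prec h^{s+t},\qquad\partial F(\zeta)\prec\kappa,\qquad\sup_{\mathcal B}\|\partial^jF\|\prec h^{1-j}\quad(j\ge2).\tag{A.13}$$
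The last bound follows from (A.7).

For the first bound, note that
$$[v^TV,\,Y-\beta^TX]_{\alpha,u}=[m_v(\Lambda),\eta(\Lambda)]_{\alpha,u}.$$
We may subtract a polynomial of degree at most $k$ from each argument. By the Cauchy–Schwarz inequality, the bracket is at most $Ch^s\omega_v(u)$ in absolute value. Here $\omega_v(u)$ is the error of the best uniform approximation to $m_v$ on $[u-h,u+h]$ by such a polynomial.

If $t>2$, then $\omega_v(u)\le Ch^t$. If $t=2$, the tangent line gives $\omega_v(u)\le h\operatorname{TV}(m_v';[u-h,u+h])$, and Proposition 1 gives
$$h\sum_{u\in\mathcal U}\omega_v(u)\le2h^2\operatorname{TV}(m_v';I_\nu)\prec h^2.$$
Applying these bounds separately to the $Z$ and $X$ components of $v$ proves that $\Psi(\zeta)\prec h^{s+t}$.

For the second bound, (A.8) gives
$$[V,R]=[V,\rho_u]-[V,V]G(u)(\theta-\zeta).$$
At $a=\alpha$ we have $|\rho_u|\le C\kappa h$ on the window. The argument for (A.7) therefore gives $\partial[V,\rho_u]\prec\kappa$ there. Hence
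$$\partial\Psi(\zeta)=-(H+ee^T)+O_\prec(\kappa)=-M^{-1}+O_\prec(\kappa),$$
which completes the proof of (A.13).

*Step VI: The sampling error.* We show that, for each deterministic $\theta\in\mathcal B$ and unit vector $v$,
$$v^T\{\Psi^*(\theta)-\Psi(\theta)\}=P_n\{\varepsilon\chi(\Lambda)v^TS\}+O_\prec(\kappa n^{-1/2}).\tag{A.14}$$

Put $A=v^T\hat G(u)V$. The empirical square bracket also annihilates polynomials, so
$$[A,R]^*=\langle A^\perp,R^\perp\rangle^*-\langle A^\perp,\mathbf w\rangle^*(\langle\mathbf w,\mathbf w\rangle^*)^{-1}\langle\mathbf w,R^\perp\rangle^* .$$
The outer factors in the last term have mean zero. By (A.5) and (A.7), that term is $O_\prec\{(nh)^{-1}\}$, and $(nh)^{-1}\le\kappa n^{-1/2}$. Thus the left side of (A.14) is
$$(P_n-P)f_\theta+O_\prec(\kappa n^{-1/2}),\qquad f_\theta=\sum_{u\in\mathcal U}K(w)A^\perp R^\perp .$$

The variable
$$W=1+|\varepsilon|+|v_Z^TZ|+|v_X^TX|+\frac{|(a-\alpha)^TZ|+|(b-\beta)^TX|}{\kappa h}$$
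has bounded moments of every order. Differentiate $f_\theta$ along the segment from $\zeta$ to $\theta$, parametrized by $[0,1]$. At most three windows contribute at any point. The derivatives of $w$ and $R$ are at most $\kappa W$ in absolute value. By (A.6) and (A.7), the regression coefficients in $A^\perp$ and $R^\perp$ are $O_\prec(1)$, and their derivatives are $O_\prec(\kappa)$. On a contributing window, $|A|+|R|\le CW$. Therefore $|f_\theta-f_\zeta|\le n^{o(1)}\kappa W^3$.

At $\theta=\zeta$ we have $|R^\perp-\varepsilon|\le n^{o(1)}h$ on the window. Combining this with (A.9) gives
$$|f_\theta-\varepsilon\chi(\Lambda)v^TS|\le n^{o(1)}\kappa W^3.$$
Since $\varepsilon\chi(\Lambda)v^TS$ has mean zero, Rosenthal's inequality proves (A.14).

*Step VII: The jackknife.* Let $B$ be a $j$-linear map, where $0\le j\le N$. For any vectors $\xi_1,\ldots,\xi_N$,
$$\sum_Jc_JB(\bar\xi_J,\ldots,\bar\xi_J)=\frac1{N!}\sum_\pi B(\xi_{\pi(1)},\ldots,\xi_{\pi(j)}),\tag{A.15}$$
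where $\pi$ ranges over the permutations of $\{1,\ldots,N\}$. Indeed,
$$|J|^NB(\bar\xi_J,\ldots,\bar\xi_J)=\sum_{(i_1,\ldots,i_N)\in J^N}B(\xi_{i_1},\ldots,\xi_{i_j}),$$
and inclusion–exclusion retains only the tuples that contain every index. In particular, $\sum_Jc_J=1$. No $\xi_i$ occurs twice in any term on the right of (A.15).

We prove by induction that the error $\xi$ of an estimator of level $l$ satisfies
$$\|\xi\|\prec\tau,\qquad v^T\xi\prec x_l:=\kappa^l\tau+n^{-1/2}+h^{s+t},\tag{A.16}$$
where the second bound is for each deterministic unit vector $v$. For $l=0$, this is (A.4).

Let $\xi_1,\ldots,\xi_N$ be the errors of the inputs to (2.2). They are independent, because the first two blocks are fixed. With overwhelming probability, every $\bar\theta_J$ lies in $\mathcal B$. Expand $F$ about $\zeta$ to order $N$. By (A.13), the remainder is $O_\prec(h\kappa^{N+1})=O_\prec(n^{-1})$. Hence (A.15) gives
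$$\sum_Jc_JF(\bar\theta_J)-\zeta=\sum_{j=1}^N\frac1{j!\,N!}\sum_\pi\partial^jF(\zeta)(\xi_{\pi(1)},\ldots,\xi_{\pi(j)})+O_\prec(h^{s+t}+n^{-1}).$$

Each multilinear term has norm $O_\prec(\kappa\tau)$. Its inner product with $v$ has the form $z^T\xi_{\pi(1)}$, where $z$ is independent of $\xi_{\pi(1)}$. By (A.13), $\|z\|\prec\kappa$ for $j=1$, and $\|z\|\prec(\tau/h)^{j-1}\le\kappa$ for $j\ge2$. Conditioning on $z$ and using (A.16) shows that the inner product is $O_\prec(\kappa x_l)$.

The new block is independent of the inputs. We may therefore apply (A.14) at each $\bar\theta_J$, with $Mv$ in place of $v$. This gives
$$v^T(\theta^+-\zeta)=P_n\{\varepsilon\chi(\Lambda)v^TMS\}+O_\prec(\kappa x_l+h^{s+t}).\tag{A.17}$$
The average is $O_\prec(n^{-1/2})$, which proves the second part of (A.16) at level $l+1$.

Applying (A.14) to each coordinate gives $M(\Psi^*-\Psi)(\bar\theta_J)\prec(d/n)^{1/2}\le\tau$. Since $h^{s+t}\le\tau$, the first part of (A.16) follows as well.

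Now take $l=N$ in (A.17). As $\kappa^N=1/n$, the remainder is $O_\prec(\kappa n^{-1/2}+h^{s+t})$. By (A.12), the identity $e^TS=0$ and the bound $P\{\chi(\Lambda)\ne1\}\le8\nu$,
$$E\{\chi(\Lambda)v^TMS-v^T\mathbf D^+S\}^2\to0 .$$
The main block contains $n-o(n)$ observations. So the average in (A.17) differs from the one in the theorem by $o_P(n^{-1/2})$. Finally,
$$h^{s+t}=n^{-(1-\gamma)(s+t)/2+2(s+t)/N}.$$
This proves (a) when $N>2(s+t)/\epsilon$. Part (b) follows by taking $\epsilon$ small and applying Lyapunov's central limit theorem. $\square$

### A.3. Proof of Theorem 2

We treat both parts together, with $t=1$ in part (b). The symbols $h$, $A$, $B$ and $W$ are redefined here. We compare two mixtures by moment matching [as in Lepski, Nemirovski and Spokoiny (1999)] and a second moment calculation. Periodic perturbations of a normal law along a hidden direction also appear in Bruna et al. (2021).

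*Step I: Construction.* For small constants $c_1,c_2>0$, put
$$h=c_1(p/n)^{1/2}/\log n,\qquad A=c_2h^t/\log n,\qquad B=c_2h^s.$$
Fix an integer $r$, depending only on $\gamma$, such that $nh^{2r+1}\to0$.

Let $U$ be uniform on $[0,1]$, and put $Q=\cos2\pi U$. For small $|\lambda|$, there is a unique odd polynomial $\pi_\lambda$ of degree at most $2r-1$ such that
$$E[\{1+\pi_\lambda(Q)\}(Q-\lambda)^{2j-1}]=0,\qquad j=1,\ldots,r.\tag{A.18}$$
Indeed, this is a linear system for the coefficients. At $\lambda=0$, its matrix is the nonsingular Gram matrix of $Q,Q^3,\ldots,Q^{2r-1}$, and its right side vanishes. The coefficients are therefore smooth in $\lambda$, with $\pi_0=0$. The symmetry of $Q$ and uniqueness give $\pi_{-\lambda}=-\pi_\lambda$.

Let $g$ be smooth and odd, with $g(x)=x$ for $|x|\le\log n$ and $|g|\le2\log n$. Choose it so that its derivatives of each positive order are bounded uniformly in $n$.

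If $\psi=\beta_1$, put $T=X_1$ and $\iota=0$. If $\psi=\alpha_p$, put $T=Z_p$ and $\iota=1$. Let $W=(Z_2,\ldots,Z_{p-1})^T$. For $\vartheta\in\mathbb R^{p-2}$ and either sign, define
$$\Lambda^\circ=Z_1+\vartheta^TW,\qquad\Phi=(\Lambda^\circ\mp\iota ABT)/h,\qquad\Delta=\pi_{Ag(T)}(\cos2\pi\Phi).$$
Let $V$ have density $1+\Delta$ with respect to $N(0,I_d)$. This is a probability density, since $\Delta$ is uniformly small and is odd in $V$. Let
$$Y=\Lambda^\circ\pm B(\cos2\pi\Phi-AT)+\varepsilon,\qquad\varepsilon\sim N(0,2).\tag{A.19}$$

Suppose that $\|\vartheta\|\le1$, and put $b_0=(1+\|\vartheta\|^2+\iota A^2B^2)^{1/2}\in[1,2]$. Then (A.19) is a PLSIM with
$$\Lambda=h\Phi/b_0,\qquad\eta(u)=b_0u\pm B\cos(2\pi b_0u/h).$$
The target $\psi$ has sign $\mp$, and $|\psi|\ge AB/2$. We take $r_n=AB/2$.

For small $c_2$, conditions (i), (iii) and (iv) hold, and $\eta'\ge1/2$. The $j$th derivatives of $\Delta$ in $V$ have norm at most $C_jc_2h^{t-j}$, for $j\ge0$. The case $j=0$ gives the moment bounds in (ii) and the density bound in part (b). For $t\ge2$ and small $c_2$, the Hessian of $\log(1+\Delta)$ has norm at most one, so $V$ is log-concave.

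To check (v), let $V'$ be standard normal on the orthogonal complement of $e$. Then
$$m_v(u)=u\,v^Te+\frac{E\{v^TV'\,\Delta(ue+V')\}}{1+E\Delta(ue+V')}.$$
The fraction has $j$th derivative $O(c_2h^{t-j})$, so $[m_v]_t\le Cc_2$ for $t>2$. The law therefore belongs to the required class.

Put $\vartheta=\mu+\omega$, where $\mu$ and $\omega$ are independent $N\{0,I_{p-2}/(20n)\}$ vectors. Then $\|\vartheta\|\le1$ with probability tending to one. An estimator with error less than $r_n$ identifies the sign in (A.19). It thus suffices to show that the total variation distance between the two mixtures tends to zero.

*Step II: Removing the linear signal.* Let $\mathbf W$ be the matrix with rows $W_i^T$. Under the normal law, $P(\|\mathbf W\|>3\sqrt n)\le\exp(-n/2)$. The density of our design sample relative to that law is at most $\exp\{o(n)\}$. Hence $\|\mathbf W\|^2\le10n$ with probability tending to one.

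On this event, generate the vector of errors as
$$\mathbf W(\mu-\omega)+\{I_n-\mathbf W\mathbf W^T/(10n)\}^{1/2}z+z',$$
where $z$ and $z'$ are new independent standard normal vectors. The vector $\mu-\omega$ is independent of $\vartheta$ and of the design. Given these, the errors are therefore $N(0,2I_n)$, as required.

In the response, the terms $\mathbf W\omega$ and $-\mathbf W\omega$ cancel. Up to an event of vanishing probability, the data are thus a function of $\mu$, $z$ and
$$O_i=(Z_{i1},W_i,T_i,Y_i'),\qquad Y_i'=\pm B(\cos2\pi\Phi_i-AT_i)+z_i'.$$
The function is the same for both signs. The unused covariates are independent of everything else and may be ignored. Given $(\mu,\omega)$, the $O_i$ are independent, identically distributed and independent of $z$. It suffices to compare their two mixtures over $\omega$, uniformly in $\mu$.

*Step III: Replacing the phase by noise.* Let $\varphi$ be the standard normal density. Fix a sign, and define
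$$f_u(x,y)=\varphi(x)\{1+\pi_{Ag(x)}(Q_{u,x})\}\,\varphi\{y\mp B(Q_{u,x}-Ax)\},$$
where $Q_{u,x}=\cos2\pi(u\mp\iota ABx/h)$. Put $\bar f_\pm=\int_0^1f_u\,du$, which is a probability density.

Let $\mathbb Q_\pm$ be the law under which $(Z_1,W)$ is standard normal and independent of $(T,Y')$, and $(T,Y')$ has density $\bar f_\pm$. The likelihood ratio of one $O_i$ relative to $\mathbb Q_\pm$ is $f_{\Lambda^\circ/h}/\bar f_\pm$.

Put $y'=y\pm ABx$. Since $A\log n\le h$ and $B\le h$,
$$f_u(x,y)=\varphi(x)\varphi(y')\exp[O\{h(1+|y'|)\}]$$
uniformly in $u$. The same then holds for $\bar f_\pm$. Consequently, the periodic function
$$\mathcal K(u,u')=\int(f_u-\bar f_\pm)(f_{u'}-\bar f_\pm)/\bar f_\pm$$
satisfies $|\mathcal K|\le Ch^2$. Its integral over $[0,1]^2$ is zero.

Let $\omega'$ be an independent copy of $\omega$, and let $\Lambda^{\circ\prime}$ be the corresponding value of $\Lambda^\circ$. The second moment of the mixture likelihood ratio under $\mathbb Q_\pm^n$ is
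$$E_{\omega,\omega'}\big\{1+E_{Z_1,W}\,\mathcal K(\Lambda^\circ/h,\Lambda^{\circ\prime}/h)\big\}^n.\tag{A.20}$$

Suppose that $\|\omega-\omega'\|\ge h\log n$. The difference of the two arguments of $\mathcal K$ is a function of $W$, and it is normal with standard deviation at least $\log n$. Given $W$, the first argument is normal with standard deviation $1/h\ge\log n$. By Poisson summation, such a normal variable has, modulo one, a density within $n^{-2}$ of the uniform density. The pair is therefore within $Cn^{-2}$ of the uniform law on the torus. So the inner expectation is $O(n^{-2})$.

For small $c_1$, the remaining event has probability
$$P(\chi^2_{p-2}<10c_1^2p)\le\exp(-p).$$
Hence (A.20) is at most
$$(1+Cn^{-2})^n+\exp(-p+Cnh^2)=1+o(1),$$
because $nh^2=o(p)$. Each mixture is thus at total variation distance $o(1)$ from its $\mathbb Q_\pm^n$.

*Step IV: Comparing the two signs.* Under both $\mathbb Q_+$ and $\mathbb Q_-$, the variable $T$ is standard normal. Given $T=x$, we have $Y'=\pm BR+z'$, where $R=Q-Ax$ and the law of $Q$ is tilted by $1+\pi_{Ag(x)}$. The conditional law of $R$ does not depend on the sign.

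For $|x|\le\log n$ we have $|R|\le2$, and (A.18) shows that the odd moments of $R$ vanish up to order $2r-1$. Taylor's formula in $L^1$ gives
$$\int|E\varphi(y-BR)-E\varphi(y+BR)|\,dy\le CB^{2r+1}.$$
The total variation distance between $\mathbb Q_+^n$ and $\mathbb Q_-^n$ is therefore at most
$$CnB^{2r+1}+nP(|T|>\log n)\to0.\qquad\square$$

### A.4. Proof of Theorem 3

Step II of Section A.2 and the law of large numbers give $\hat\sigma^2-\sigma^2\to0$ in probability. Since $(\mathbf D+ee^T)^{-1}=\mathbf D^++ee^T$, (A.4) and (A.12) give $\|M-\tilde e\tilde e^T-\mathbf D^+\|\to0$ in probability. Also $\mathbf D^+\succeq c(I-ee^T)$, so $\mathbf A\mathbf D^+\mathbf A^T$ is uniformly nonsingular. Part (a) follows from Theorem 1, applied to the rows of $\mathbf A$, and the multivariate Lyapunov theorem.

For (b), take the two mixtures of Section A.3 with $\psi=\beta_1$, and add $ABX_1$ to the response in both. Their total variation distance is unchanged, and the values of $\beta_1$ become $0$ and $2AB\ge r_n$. The average rejection probabilities of any test under the two mixtures therefore differ by $o(1)$. $\square$
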